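# PARAMETER-FREE ALGORITHMS FOR VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS IN REAL HILBERT SPACES: THE PRICE OF ADAPTIVITY UNDER EXACT EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive extragradient algorithms avoid the Lipschitz constant, but their relaxation parameters depend on the demicontractive constant, which cannot be read from the iterates. We determine the worst-case cost of this ignorance for deterministic methods with exact evaluations. Suppose that queries are answered by hyperplanes that separate them, with margin $\gamma$, from a solution at distance $R$. If neither number is known, then order $R^2/\gamma^2+\log(2+|\log\gamma|)$ queries are sufficient and, in infinite dimensions, necessary. Thus adaptivity costs an additive double logarithm, where earlier methods pay a multiplicative one. Given a very crude range for $R$, the leading constant can be made arbitrarily close to the optimal value one. We obtain a strongly convergent algorithm, using no problem constant, for common solutions of a monotone Lipschitz variational inequality and a demiclosed demicontractive fixed point problem. We also obtain the optimal rates of Lipschitz and Hölder smooth convex minimization without logarithmic factors, once the number of evaluations exceeds a power of a double logarithm of the unknown constants.

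**2020 Mathematics Subject Classification:** 47J25, 47H09, 47H05, 90C60.

**Keywords:** Variational inequality problem, fixed point problem, demicontractive mapping, parameter-free algorithm, strong convergence.

## 1. INTRODUCTION

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal X$, and let $\mathcal N,\mathcal Q:\mathcal X\to\mathcal X$. We consider the problems

$$\text{find }u\in\mathcal K\text{ such that }\langle\mathcal N(u),y-u\rangle\ge0\quad\text{for all }y\in\mathcal K,\tag{VIP}$$

$$\text{find }u\in\mathcal X\text{ such that }\mathcal Q(u)=u.\tag{FP}$$

Their solution sets are denoted by $VI(\mathcal K,\mathcal N)$ and $Fix(\mathcal Q)$. All algorithms below start at the origin, and $R$ denotes the distance from the origin to the relevant solution set.

Tan et al. [22] and Wairojjana et al. [25] proposed strongly convergent methods for common solutions when $\mathcal N$ is monotone and $L$-Lipschitz and $\mathcal Q$ is $\rho$-demicontractive. Their step sizes do not use $L$. However, the algorithms of [25] contain the Mann step

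$$u_{k+1}=(1-\alpha_k)p_k+\alpha_k\mathcal Q(p_k),\qquad \alpha_k\in(0,1-\rho),$$

which uses $\rho$. The two constants are of different kinds. An underestimate of $L$ can be detected from two values of $\mathcal N$, whereas the inequality defining $\rho$ involves an unknown fixed point. One may let $\alpha_k\to0$, but the standard residual estimate then loses its optimal order.

The difficulty can be isolated. An algorithm queries points $x_t$ and receives unit vectors $g_t$. As long as no query is accurate enough, a solution $u$ satisfies

$$\langle g_t,x_t-u\rangle\ge\gamma.\tag{1.1}$$

For (FP) with target residual $\varepsilon$, the margin is $\gamma=(1-\rho)\varepsilon/2$. If $\gamma$ is known, the relaxation method [1], $x_{t+1}=x_t-\gamma g_t$, ensures that (1.1) holds for at most $\|u\|^2/\gamma^2$ steps. The same is possible if $\|u\|$ is known. Here neither is known.

This problem also arises when a Lipschitz convex function is minimized without knowledge of $R$ or of the attainable accuracy. A grid search multiplies the number of evaluations by the logarithm of the uncertainty in $R$. Carmon and Hinder [3] reduced the factor to a double logarithm. The finite-time bounds in [7, 12, 16] contain logarithmic factors, although D-Adaptation [7] is asymptotically optimal on each fixed problem. Recent work treats conic liftings [10] and objectives with a growth condition [13].

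Some multiplicative loss is unavoidable for online regret [21] and for noisy gradients [4], where it is called the *price of adaptivity*. Neither lower bound applies to the accuracy of the output under exact evaluations. We are led to the following question:

*With exact evaluations, can an algorithm that knows no problem constant be as fast as the best algorithm that knows all of them?*

We show that it can in the model (1.1), up to an absolute factor and an additive term that we determine. Put

$$\Lambda(\gamma)=\log_2(2+|\log_2\gamma|).$$

1. A deterministic algorithm with no input ends (1.1) within $O(\|u\|^2/\gamma^2+\Lambda(\gamma))$ queries, for all $u$ and $\gamma$ simultaneously (Theorem 3.4). In infinite dimensions, every deterministic algorithm needs both terms in the worst case (Theorem 3.5).
2. If the number $T$ of queries and a range $[R_0,R_1]$ for $R$ are given, the loss against the optimal margin $R/\sqrt T$ is a factor $1+o(1)$, provided that $\log\log(R_1/R_0)=o(\sqrt T)$ (Theorem 3.2).
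3. Under conditions (N1)–(N3) below, the minimum-norm common solution of (VIP) and (FP) is obtained as a strong limit, with residual $O(T^{-1/2})$, without using $L$, $\rho$ or $R$ (Theorem 3.6).
4. The optimal rates for Lipschitz and Hölder smooth convex minimization are attained without logarithmic factors, once $T$ exceeds a power of a double logarithm of the unknown constants (Section 4).

We know of no earlier uniform finite-time bounds of this form. Only evaluations are counted, and the absolute constants in items 1, 3 and 4 have not been optimized.

Several tools are borrowed. Algorithm 1 uses exponential weights [15], and its average over step lengths resembles that of MetaGrad [24]. Algorithm 2 uses binary search with backtracking [9], geometric time windows [6], and a weight update modelled on [20]. What removes the multiplicative loss is that a relaxation step gains the *square* of its violation. A reply that gives no progress to one step length therefore gives extra progress to another.

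Section 2 collects preliminary facts. Section 3 contains the algorithms and the lower bound. Section 4 gives applications, and Section 5 concludes.

## 2. PRELIMINARIES

Write $[a]_+=\max\{a,0\}$ and $\mathbb B(s)=\{x:\|x\|\le s\}$. The metric projection $P_{\mathcal K}$ is nonexpansive [2] and satisfies:

(1) $\langle x-P_{\mathcal K}x,\,y-P_{\mathcal K}x\rangle\le0$ for all $y\in\mathcal K$;

(2) $\|x-P_{\mathcal K}(x-\eta v)\|\ge\eta\|x-P_{\mathcal K}(x-v)\|$ for $\eta\in(0,1]$.

To see (2), put $y=P_{\mathcal K}(x-v)$. By (1), $y=P_{\mathcal K}(x-\eta v-(1-\eta)(x-y))$. Hence $\|P_{\mathcal K}(x-\eta v)-y\|\le(1-\eta)\|x-y\|$, which gives (2).

**Definition 2.1.** ([11]) For $0\le\rho<1$, a mapping $\mathcal Q$ with a fixed point is *$\rho$-demicontractive* if $\|\mathcal Qx-u\|^2\le\|x-u\|^2+\rho\|x-\mathcal Qx\|^2$ for all $x\in\mathcal X$ and $u\in Fix(\mathcal Q)$. Equivalently,

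$$\langle x-\mathcal Qx,x-u\rangle\ge\frac{1-\rho}{2}\|x-\mathcal Qx\|^2.\tag{2.1}$$

The mapping $I-\mathcal Q$ is *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-\mathcal Qx_k\to0$ imply $x=\mathcal Qx$.

**Definition 2.2.** A *query rule* chooses $x_t\in\mathcal X$ as a deterministic function of the earlier replies $g_1,\dots,g_{t-1}$. The replies are arbitrary unit vectors, and $g_t$ may depend on $x_t$. We put

$$m_T(u)=\min_{1\le t\le T}\langle g_t,x_t-u\rangle.$$

**Lemma 2.3.** *Let $\|g\|=1$, $u\in\mathbb B(s)$ and $\langle g,u\rangle\le c$. For $z\in\mathcal X$, put $d=[\langle g,z\rangle-c]_+$. Then*

$$\|P_{\mathbb B(s)}(z-dg)-u\|^2\le\|z-u\|^2-d^2.$$

*Proof.* If $d>0$, then $\langle g,z-u\rangle\ge d$. Expand $\|z-dg-u\|^2$ and use nonexpansiveness of the projection. ∎

The next lemma concerns the direction in Tseng's method [23].

**Lemma 2.4.** *Let $\mathcal N$ be monotone, $u\in VI(\mathcal K,\mathcal N)$, and $y=P_{\mathcal K}(x-\eta\mathcal Nx)\ne x$. Suppose that*

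$$\eta\|\mathcal Nx-\mathcal Ny\|\le\tfrac12\|x-y\|.\tag{2.2}$$

*Then $d=x-y-\eta(\mathcal Nx-\mathcal Ny)$ is nonzero, and $\langle d/\|d\|,x-u\rangle\ge\|x-y\|/3$.*

*Proof.* By (1) and monotonicity, $\langle d,y-u\rangle\ge\eta\langle\mathcal Ny,y-u\rangle\ge0$. By (2.2), $\langle d,x-y\rangle\ge\frac12\|x-y\|^2$ and $\|d\|\le\frac32\|x-y\|$. ∎

**Lemma 2.5.** *Let $\mathcal N$ be monotone and Lipschitz. If $x_k\rightharpoonup x$ and $x_k-P_{\mathcal K}(x_k-\mathcal Nx_k)\to0$, then $x\in VI(\mathcal K,\mathcal N)$.*

*Proof.* Put $y_k=P_{\mathcal K}(x_k-\mathcal Nx_k)$ and $v_k=x_k-y_k-\mathcal Nx_k+\mathcal Ny_k$. Then $y_k\rightharpoonup x$, so $x\in\mathcal K$, and $v_k\to0$. For $z\in\mathcal K$,

$$\langle\mathcal Nz,z-y_k\rangle\ge\langle\mathcal Ny_k,z-y_k\rangle\ge\langle v_k,z-y_k\rangle\to0.$$

Thus $\langle\mathcal Nz,z-x\rangle\ge0$. Replace $z$ by $x+s(z-x)$ and let $s\downarrow0$. ∎

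## 3. MAIN RESULTS

We first study query rules, with no assumption on the replies. We then return to (VIP) and (FP) under the following conditions.

- **(N1)** The set $S=VI(\mathcal K,\mathcal N)\cap Fix(\mathcal Q)$ is nonempty.
- **(N2)** $\mathcal N$ is monotone and $L$-Lipschitz.
- **(N3)** $\mathcal Q$ is $\rho$-demicontractive, and $I-\mathcal Q$ is demiclosed at zero.

The first algorithm runs one relaxation sequence for each candidate margin. All the sequences share one query per iteration.

---

**Algorithm 1** (Aggregated Relaxation Algorithm)

**STEP 0:** Choose $T\in\mathbb N$, $\delta\in(0,1/3)$ and a finite set $\Gamma=\{\gamma_j\}\subset(0,\infty)$. Put $\omega=\delta/(6\sqrt T)$, $z_j=0$ and $s_j=0$. Repeat the following steps $T$ times.

**STEP 1:** Put $p_j=e^{-\omega s_j}/\sum_ie^{-\omega s_i}$.

**STEP 2:** Let $\bar\gamma$ be the least candidate with $\sum_{\gamma_j\le\bar\gamma}p_j\ge\delta$. Put $\hat\gamma_j=\max\{\gamma_j,\bar\gamma\}$, and query

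$$x=\frac{\sum_j(p_j/\hat\gamma_j)z_j}{\sum_jp_j/\hat\gamma_j}.\tag{3.1}$$

**STEP 3:** Given the reply $g$, compute

$$\xi_j=\Big[1+\frac{\langle g,z_j-x\rangle}{\gamma_j}\Big]_+,\qquad z_j:=P_{\mathbb B(\gamma_j\sqrt T)}(z_j-\gamma_j\xi_jg),\qquad s_j:=s_j+\xi_j^2.\tag{3.2}$$

---

**Lemma 3.1.** *Let $(p_j)$ be any probability vector. Let $\gamma_j>0$, with repetitions allowed, and $\|z_j\|\le\gamma_j\sqrt T$. Define $x$ and $\xi_j$ by (3.1) and (3.2). Then, for every unit vector $g$,*

$$\sum_jp_je^{-\omega\xi_j^2}\le1-(1-3\delta)\omega.$$

*Proof.* The numerator in (3.1) has norm at most $\sqrt T$, and the denominator is at least $\delta/\bar\gamma$. Hence $\|x\|\le\bar\gamma\sqrt T/\delta$.

Put $a_j=(\gamma_j+\langle g,z_j-x\rangle)/\hat\gamma_j$. Then

$$[a_j]_+\le\xi_j,\qquad a_j\le1+\sqrt T+\frac{\sqrt T}{\delta}\le\frac1{2\omega}.$$

By (3.1) and the minimality of $\bar\gamma$,

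$$\sum_jp_ja_j=\sum_jp_j\frac{\gamma_j}{\hat\gamma_j}\ge\sum_{\gamma_j\ge\bar\gamma}p_j\ge1-\delta.\tag{3.3}$$

We claim that

$$1-e^{-\omega[a]_+^2}\ge\frac{\omega(2a-1)}{1+4\omega}\qquad\text{for all }a\le\frac1{2\omega}.\tag{3.4}$$

This is clear for $a\le1/2$. Otherwise the left side is at least $\omega a^2/(1+\omega a^2)$, so it suffices to show that $(a-1)^2\ge\omega a^2(2a-5)$. This follows from $a(2a-5)\le2(a-1)^2$ and $2\omega a\le1$.

Averaging (3.4) and using (3.3), we obtain

$$1-\sum_jp_je^{-\omega\xi_j^2}\ge\omega\,\frac{1-2\delta}{1+4\omega}\ge(1-3\delta)\omega,$$

because $4\omega\le\delta$. ∎

**Theorem 3.2.** *Algorithm 1 has the following properties for all replies.*

(i) *If $\gamma\in\Gamma$ and $m_T(u)\ge\gamma$, then*

$$\frac{\|u\|^2}{\gamma^2}\ge(1-3\delta)T-\frac{6\sqrt T\ln|\Gamma|}{\delta}.$$

(ii) *Let $0<R_0\le R_1$, $\delta\le1/10$ and $M=1+\lceil2\delta^{-1}\ln(2R_1/R_0)\rceil$. Take $\Gamma=\{R_0(1+\delta)^j/\sqrt T:0\le j<M\}$. If $T\ge36\delta^{-4}\ln^2M$, then*

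$$m_T(u)\le(1+5\delta)\,\frac{\max\{\|u\|,R_0\}}{\sqrt T}\qquad\text{for all }u\in\mathbb B(R_1).\tag{3.5}$$

*Proof.* (i) By Lemma 3.1, at termination $\sum_je^{-\omega s_j}\le|\Gamma|e^{-(1-3\delta)\omega T}$. Therefore every $s_j$ is at least $(1-3\delta)T-\omega^{-1}\ln|\Gamma|$.

Let $\gamma=\gamma_j$. If $\|u\|>\gamma\sqrt T$, there is nothing to prove. Otherwise Lemma 2.3 applies at every iteration with $c=\langle g,x\rangle-\gamma$ and $d=\gamma\xi_j$. It gives $\|z_j-u\|^2+\gamma^2s_j\le\|u\|^2$, and (i) follows.

(ii) Put $\bar R=\max\{\|u\|,R_0\}$ and $\theta=\bar R/\sqrt{(1-4\delta)T}$. The largest candidate is at least $2R_1/\sqrt T>\theta$, and the smallest is below $\theta$. Hence there is a candidate $\gamma\in(\theta,(1+\delta)\theta]$.

If $m_T(u)\ge\gamma$, then (i) and the condition on $T$ give $\|u\|^2\ge(1-4\delta)T\gamma^2>\bar R^2$, which is impossible. Finally, $(1+\delta)(1-4\delta)^{-1/2}\le1+5\delta$ for $\delta\le1/10$. ∎

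Algorithm 1 tolerates $e^{c\sqrt T}$ candidates, for a small constant $c$. To reach the optimal number $e^{cT}$, we precede it by a binary search for the exponent of $\gamma$. A reply may send the search in the wrong direction. However, all replies received during such an error are inequalities for $u/\gamma$ that do not depend on the scale, and we arrange that they yield progress proportional to their number.

Put $\ell_k=128^k$ and $\omega_k=16k/\ell_k$. A *window of level $k$* is a block of integers $\{i\ell_k+1,\dots,(i+1)\ell_k\}$ with $i\ge0$. In the algorithm below, windows refer to the numbering of the *positive* replies within one round.

---

**Algorithm 2** (Parameter-Free Aggregated Relaxation Algorithm)

**STEP 0:** Put $h=1$.

**STEP 1:** Start a round. Put $H=2^{18}h$, $J=\lfloor\log_{128}H\rfloor$, $d=0$ and $a=-2^{h+1}$. Create a stack with the single entry $2^{h+1}$. Create an archive of triples (point, score, label) with the single entry $(0,0,-\infty)$.

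**STEP 2:** For each $k\in\{1,\dots,J\}$ such that $\ell_k$ divides $d$, open a new window of level $k$. Set $\beta_k=2^{-k}$, and copy $(w_k,s_k)$ from an archived triple of largest score among those with label at most $a$.

For all $k\le J$, put $\alpha_k=\min\{1,\beta_k\}$ if $\beta_k\ge4^{-k}$, and $\alpha_k=0$ otherwise. Compute

$$\bar w_{J+1}=0,\qquad\bar w_k=\alpha_kw_k+(1-\alpha_k)\bar w_{k+1}.$$

**STEP 3:** Let $b$ be the top entry of the stack. Query $x=2^b\bar w_1$, and call $b$ the *exponent* of this query. If the reply satisfies $\langle g,\bar w_1\rangle\ge-1/4$, call it *positive* and go to STEP 4. Otherwise put $a:=b$ and remove $b$ from the stack. Then repeat STEP 3, or go to STEP 5 if the stack is empty.

**STEP 4:** Compute

$$\xi_k=[2\langle g,w_k\rangle+\tfrac32]_+,\qquad\bar\xi_k=[2\langle g,\bar w_k\rangle+\tfrac32]_+,\qquad B_k=\min\{2^{k-1},\bar\xi_k^2\},$$

$$\zeta_k=\max\{\omega_k(B_k-2\xi_k^2),-\tfrac12\}.$$

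For $k\le J$, update

$$w_k:=P_{\mathbb B(\sqrt h)}(w_k-\tfrac12\xi_kg),\qquad s_k:=s_k+\tfrac14\xi_k^2,\qquad\beta_k:=\beta_k(1+\zeta_k)\ \text{ if }\alpha_k>0.$$

Put $d:=d+1$. For each window just completed, archive $(w_k,s_k)$, labelled by the largest exponent among the positive replies of that window. If $b-a\ge2$, put $(a+b)/2$ on the stack. If $d<H$, go to STEP 2.

**STEP 5:** Run Algorithm 1 with $T=2^{24}h$, $\delta=1/6$ and

$$\Gamma=\{2^i:\ i\in\mathbb Z,\ |i-b|\le3+\tfrac12\log_2h\text{ for some exponent }b\text{ used in this round}\}.$$

Put $h:=2h$ and return to STEP 1.

---

The number $a$ never decreases within a round. Together with the stack entries, read from the top, it forms an increasing sequence of integers whose gaps are powers of two. Also, $\|\bar w_1\|\le\sqrt h$. Steps 2–4 make at most $2H+1$ queries and use at most $H+1$ exponents. A round therefore takes at most $2^{25}h$ queries.

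**Lemma 3.3.** *For all replies, the score $s_k$ increases by at least $\ell_k/512$ during every completed window of level $k$.*

*Proof.* Fix a positive reply, and define $\bar\xi_{J+1}$ and $B_{J+1}$ by the same formulas. We have $\bar\xi_1\ge1$, so $B_1=1$. By convexity,

$$B_k\le\bar\xi_k^2\le\alpha_k\xi_k^2+(1-\alpha_k)\bar\xi_{k+1}^2.\tag{3.6}$$

We first show that

$$B_{k+1}-B_k\ge\alpha_k(B_k-2\xi_k^2).\tag{3.7}$$

If $\bar\xi_{k+1}^2\ge2B_k$, then $B_{k+1}\ge2B_k$, and (3.7) holds. Otherwise $B_{k+1}=\bar\xi_{k+1}^2$, and (3.6) gives $B_{k+1}-B_k\ge\alpha_k(B_{k+1}-\xi_k^2)$. This proves (3.7) when $B_{k+1}\ge B_k$. When $B_{k+1}<B_k$, (3.6) forces $\xi_k^2\ge B_k$, so $B_{k+1}-\xi_k^2\ge B_k-2\xi_k^2$. Hence (3.7) holds in every case.

Since $16k\le16^k$, we have $\omega_kB_k\le4^{-k}/2$. In particular, $|\zeta_k|\le1/2$. If $\alpha_k>0$, then also

$$\omega_k(B_{k+1}-B_k)\ge-\omega_kB_k\ge-\alpha_k/2.$$

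Together with (3.7), this gives $\omega_k(B_{k+1}-B_k)\ge\alpha_k\zeta_k$.

If $\beta_k\ge1$, then $\alpha_k=1$, and (3.6) gives $\zeta_k\le0$. Thus $\beta_k\le3/2$ at all times. Moreover, writing $\beta_k^+$ for the updated value, we have in all cases

$$\omega_k(B_{k+1}-B_k)\ge\beta_k^+-\beta_k.$$

Summing over a window of level $k$, we obtain

$$\sum B_{k+1}\ge\sum B_k-\frac{2^{-k}}{\omega_k}\ge\sum B_k-\frac{2^{-k}\ell_k}{16}.$$

A window of level $k$ is a disjoint union of windows of each lower level. Since $B_1=1$, it follows that on such a window

$$\sum B_k\ge\tfrac{15}{16}\ell_k.\tag{3.8}$$

Let $X$ be the sum of $\xi_k^2$ over the window. We have $\ln(1+v)\ge v/2$ on $[0,1/2]$ and $\ln(1+v)\ge2v$ on $[-1/2,0]$. Hence

$$\ln(1+\zeta_k)\ge\omega_k(\tfrac12B_k-4\xi_k^2).\tag{3.9}$$

If $\beta_k$ falls below $4^{-k}$ in the window, summing (3.9) up to that time gives $4\omega_kX\ge k\ln2$. Then $X\ge\ell_k/128$.

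Otherwise $\beta_k$ is updated at every step. By (3.8) and (3.9),

$$2k\ge\ln(\tfrac32\cdot2^k)\ge\omega_k(\tfrac{15}{32}\ell_k-4X),$$

and so $X\ge\ell_k/16$. The score increases by $X/4$. ∎

**Theorem 3.4.** *For all replies, all $u\in\mathcal X$ and all $\gamma>0$, Algorithm 2 satisfies $m_T(u)<\gamma$ whenever*

$$T\ge2^{27}\max\Big\{\frac{\|u\|^2}{\gamma^2},\ \Lambda(\gamma)\Big\}.\tag{3.10}$$

*Proof.* Let $h$ be the least power of two that is not smaller than the maximum in (3.10). The rounds up to and including round $h$ take at most $2^{26}h\le T$ queries. Suppose that every query of round $h$ satisfies $\langle g,x-u\rangle\ge\gamma$. We derive a contradiction.

Put $w=u/\gamma$ and $\lambda=\log_2\gamma$, so that $\|w\|\le\sqrt h$ and $|\lambda|\le2^h$. Call an exponent $b$ *high* if $2^b\ge4\sqrt h\,\gamma$, and *low* if $2^b\le\gamma/(4\sqrt h)$. In Claims 1–3 we assume that every exponent queried in this round is high or low.

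**Claim 1:** *A query with high exponent has a positive reply. A query with low exponent satisfies $\langle g,w\rangle\le-3/4$.*

We have

$$\frac{2^b}{\gamma}\langle g,\bar w_1\rangle\ge1+\langle g,w\rangle.$$

If $b$ is high, then $\langle g,\bar w_1\rangle\ge-\sqrt h\,\gamma2^{-b}\ge-1/4$. If $b$ is low, then $\langle g,w\rangle\le-1+2^b\sqrt h/\gamma\le-3/4$. This proves the claim. In particular, $a<\lambda$ throughout the round.

Call a pair $(w',s')$ *valid* if $\|w'-w\|^2+s'\le\|w\|^2$. The pair $(0,0)$ is valid, and every valid pair has score at most $h$.

**Claim 2:** *Every window starts with a valid pair. If all its positive replies have low exponents, it also ends with a valid pair.*

By Claim 1 and Lemma 2.3 with $c=-3/4$, an update with a low exponent preserves validity. A new window copies either $(0,0)$ or the final pair of an earlier window with label at most $a<\lambda$. All exponents of that earlier window were low. The claim follows by induction on the opening time.

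**Claim 3:** *The assumption that all queried exponents are high or low is false.*

The first exponent exceeds $\lambda$, so it is high. Consider a query with high exponent $b$. Its reply is positive and $b-a\ge2$, so $b'=(a+b)/2$ is put on the stack.

If $b'$ is high, the next query has a high exponent and the gap $b-a$ has been halved. If $b'$ is low, call the queries from the next one until $b'$ is removed, or until the search ends, an *excursion*. All its exponents are at most $b'$, hence low. When $b'$ is removed, we have $a=b'$ and the top of the stack is again $b$. Thus the gap has been halved in this case too.

The initial gap is $2^{h+2}$. Hence there are at most $h+2$ queries with high exponent, and at most $h+2$ excursions. The bottom entry of the stack is never removed, so the search receives exactly $H$ positive replies.

Consider an excursion with $e\ge256$ positive replies. Let $k$ be maximal with $2\ell_k\le e$. These replies contain a complete window of level $k$; select one. By Lemma 3.3, its score increases by at least $\ell_k/512>e/2^{17}$.

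When the selected window opens, every earlier excursion has ended. Hence every window selected earlier has label at most the current value of $a$. The new window therefore starts with a score at least as large as their final scores, and so the increases add up. By Claim 2, their sum is at most $h$.

It follows that the excursions with $e\ge256$ contain at most $2^{17}h$ positive replies in total. Therefore

$$H\le(h+2)+255(h+2)+2^{17}h<2^{18}h=H,$$

which is absurd. This proves Claim 3.

**Claim 4:** *STEP 5 gives a contradiction.*

By Claim 3, some exponent used in the round satisfies $|b-\lambda|<2+\frac12\log_2h$. Hence $\gamma'=2^{\lfloor\lambda\rfloor}$ belongs to $\Gamma$. We have $\gamma'\le\gamma$ and $\|u\|^2/\gamma'^2\le4h$. Moreover,

$$|\Gamma|\le(H+1)(7+\log_2h)\le2^{22}h^2,\qquad\text{so}\qquad\ln|\Gamma|\le16\sqrt h.$$

Theorem 3.2(i), with horizon $2^{24}h$ and $\delta=1/6$, gives

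$$4h\ge2^{23}h-36\cdot2^{12}\cdot16\,h>2^{22}h.$$

This contradiction completes the proof. ∎

Both terms in (3.10) are necessary. The proof combines bisection with the classical argument of orthogonal replies [18].

**Theorem 3.5.** *Let $\mathcal X$ be infinite-dimensional. For every query rule and all integers $m,n\ge1$, there are replies, a point $u$ and a number $\gamma\in(0,1/3]$ such that*

$$\frac{\|u\|^2}{\gamma^2}=n+4,\qquad\Lambda(\gamma)\le m+2,\qquad m_{m+n}(u)\ge\gamma.$$

*Proof.* Fix a unit vector $e$ and the candidates $\gamma_j=3^{-j}$, $1\le j<2^{m+1}$. The intervals $(\gamma_j,3\gamma_j)$ are disjoint. Say that $j$ survives the reply $e$ to a query $x$ if $\langle e,x\rangle\ge3\gamma_j$, and that it survives the reply $-e$ if $\langle e,x\rangle\le\gamma_j$.

All candidates but at most one survive one of the two replies. Thus, out of $2^{i+1}-1$ candidates, at least $2^i-1$ survive a suitable reply. After $m$ such replies, some candidate $\gamma$ remains. Its range gives $\Lambda(\gamma)\le m+2$.

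For $i=1,\dots,n$, reply to $x_{m+i}$ with $-f_i$, where $f_i$ is a unit vector orthogonal to $e,f_1,\dots,f_{i-1}$ and $x_{m+i}$. Put $u=\gamma(2e+f_1+\dots+f_n)$. Then all $m+n$ replies satisfy (1.1). ∎

We now return to the common solution problem. Define

$$r_1(x)=\|x-P_{\mathcal K}(x-\mathcal Nx)\|,\qquad r_2(x)=\|x-\mathcal Qx\|,\qquad r=\max\{r_1,r_2\}.$$

We keep one step size $\eta$, initially equal to $1$. At a point with $r(x)>0$, define a unit vector $G(x)$ as follows. If $r_2(x)\ge r_1(x)$, normalize $x-\mathcal Qx$. Otherwise halve $\eta$ until (2.2) holds, and normalize the vector $d$ of Lemma 2.4.

Under (N2), $\eta\ge\min\{1,1/(4L)\}$ at all times, and at most $[\log_2(4L)]_+$ halvings occur in the entire computation. By (2.1), Lemma 2.4 and property (2),

$$\langle G(x),x-u\rangle\ge\kappa\,r(x)\quad\text{for all }u\in S,\qquad\kappa=\min\Big\{\frac{1-\rho}2,\ \frac13,\ \frac1{12L}\Big\}.\tag{3.11}$$

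For $c\in\mathcal X$ and $\theta\ge0$, define a point $\mathcal A(c,\theta,T)$ by running Algorithm 2 for $T$ queries. At the query $x_t$, *visit* the point $c+x_t$.

- If $r(c+x_t)>\theta$, reply $G(c+x_t)$.
- Otherwise reply $x_t/\|x_t\|$, or any unit vector if $x_t=0$.

Among the visited points with $r\le\theta$, return one nearest to $c$. If there is none, return a visited point of least residual.

---

**Algorithm 3** (Strongly Convergent Parameter-Free Algorithm)

**STEP 0:** Choose any $r_0>0$, and put $k=1$.

**STEP 1:** Put $T=2^k$ and compute $c_k=\mathcal A(0,T^{-1/4},T)$.

**STEP 2:** Compute $p_k=\mathcal A(c_k,r_0T^{-1/2},T)$.

**STEP 3:** If $r(p_k)\le r_0T^{-1/2}$, put $u_k=p_k$. Otherwise put $u_k=\mathcal A(0,0,T)$. Set $k:=k+1$ and return to STEP 1.

---

Computing $u_1,\dots,u_k$ takes at most $6\cdot2^k$ visits. Apart from the halvings of $\eta$, a visit uses one value of $\mathcal Q$, at most two values of $\mathcal N$, and at most two projections onto $\mathcal K$.

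**Theorem 3.6.** *Assume (N1)–(N3). Let $u^*=P_S(0)$ and $R=\|u^*\|$. The sequence generated by Algorithm 3 converges strongly to $u^*$. Moreover, for every $\varepsilon>0$, we have $r(u_k)\le\varepsilon$ whenever*

$$2^k\ge\max\Big\{\frac{r_0^2}{\varepsilon^2},\ \frac{2^{27}R^2}{\kappa^2\varepsilon^2},\ 2^{27}\Lambda(\kappa\varepsilon)\Big\}.$$

*Proof.* The set $S$ is closed and convex, by (N2) and (2.1). Suppose that

$$T\ge2^{27}\max\{\|u^*-c\|^2/\gamma^2,\ \Lambda(\gamma)\}.\tag{3.12}$$

Apply Theorem 3.4 to $u^*-c$ and use (3.11). We find that some point $x$ visited by $\mathcal A(c,\theta,T)$ satisfies one of the conditions

$$\theta<r(x)<\gamma/\kappa,\qquad\text{or}\qquad r(x)\le\theta\ \text{ and }\ \|x-c\|<\|u^*-c\|+\gamma.\tag{3.13}$$

**Claim 1:** *The residual bound holds.* Take $c=0$, $\theta=0$ and $\gamma=\kappa\varepsilon$. Then (3.13) gives $r(\mathcal A(0,0,2^k))\le\varepsilon$. If instead $u_k=p_k$, then $r(u_k)\le r_02^{-k/2}\le\varepsilon$.

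**Claim 2:** *$c_k\to u^*$.* Take $c=0$, $\theta=T^{-1/4}$ and $\gamma=\kappa\theta$. Condition (3.12) holds for all large $k$, and the first alternative in (3.13) is impossible. Hence $r(c_k)\to0$ and $\limsup\|c_k\|\le R$.

By Lemma 2.5 and (N3), every weak cluster point lies in $S\cap\mathbb B(R)=\{u^*\}$. Thus $c_k\rightharpoonup u^*$, and the bound on the norms gives strong convergence.

**Claim 3:** *$u_k\to u^*$.* Take $c=c_k$, $\theta=r_0T^{-1/2}$ and $\gamma=\kappa\theta$. By Claim 2, $\|u^*-c_k\|^2/\gamma^2=o(T)$, so (3.12) holds for all large $k$. Then (3.13) gives $u_k=p_k$ and $\|p_k-c_k\|<\|u^*-c_k\|+\gamma\to0$. ∎

## 4. ILLUSTRATIONS

We compare the bounds with those of methods that know the constants. The comparisons are analytic; no numerical experiments are reported.

**Example 4.1** (Unknown demicontractive constant). Let $\mathcal Q$ be $\rho$-demicontractive, with $R\in[R_0,R_1]$. Run Algorithm 1 as in Theorem 3.2(ii), replying with the normalization of $x_t-\mathcal Qx_t$ and stopping if this vector vanishes. By (2.1),

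$$\min_{t\le T}\|x_t-\mathcal Qx_t\|\le(1+5\delta)\,\frac{2R}{(1-\rho)\sqrt T}.$$

Apart from the factor $1+5\delta$, this is the standard bound for the Mann iteration with the best relaxation parameter, $\alpha=(1-\rho)/2$.

Conversely, consider any deterministic method that evaluates $\mathcal Q$ in an infinite-dimensional space. We may assume that its queries are distinct. Use the construction of Theorem 3.5, answering with $\mathcal Qx_t=x_t-g_t$, and put $\mathcal Qx=u$ at all other points.

Then $Fix(\mathcal Q)=\{u\}$, and (2.1) holds with $\rho=1-2\gamma$. If $x_k'-\mathcal Qx_k'\to0$ along some sequence, then $x_k'\to u$, so (N3) holds. The first $m+n$ queries all have residual $1$, while

$$\frac{4R^2}{(1-\rho)^2}=n+4,\qquad\Lambda\Big(\frac{1-\rho}2\Big)\le m+2.$$

Thus the leading constant above is optimal. Taking $\mathcal N=0$ and $\mathcal K=\mathcal X$ shows that the last two terms in Theorem 3.6 cannot be removed.

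**Example 4.2** (Nonsmooth problems). Let $\mathcal N$ be monotone on $\mathcal K$, possibly discontinuous, and bounded there by an unknown constant $G_0$. We handle the constraint by a reduction from [5].

At a query $x_t$, put $y_t=P_{\mathcal K}x_t$. Let $n_t$ be the unit vector along $x_t-y_t$, or zero if $x_t\in\mathcal K$. Put

$$v_t=\mathcal Ny_t+[-\langle\mathcal Ny_t,n_t\rangle]_+\,n_t.$$

Then $\|v_t\|\le G_0$ and $\langle v_t,n_t\rangle\ge0$. By property (1),

$$\langle\mathcal Ny_t,y_t-u\rangle\le\langle v_t,y_t-u\rangle\le\langle v_t,x_t-u\rangle\qquad(u\in\mathcal K).\tag{4.1}$$

If $v_t=0$, then $y_t$ solves (VIP). Otherwise reply with $g_t=v_t/\|v_t\|$.

Run Algorithm 1 as in Theorem 3.2(ii). The right side of (3.5) is convex in $u$. By the minimax theorem on the product of the simplex and $\mathbb B(R_1)$, there is a probability vector $(\lambda_t)$ such that

$$\sum_t\lambda_t\langle g_t,x_t-u\rangle\le(1+5\delta)\frac{\max\{\|u\|,R_0\}}{\sqrt T}\qquad\text{for all }u\in\mathbb B(R_1).$$

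This vector is an accuracy certificate in the spirit of [17], and it is computed from the stored replies alone. Let $\bar y$ be the average of the $y_t$ with weights proportional to $\lambda_t/\|v_t\|$. From (4.1) and monotonicity,

$$\langle\mathcal Nu,\bar y-u\rangle\le(1+5\delta)\,\frac{G_0\max\{\|u\|,R_0\}}{\sqrt T}\qquad\text{for all }u\in\mathcal K\cap\mathbb B(R_1).$$

If $\mathcal N$ selects subgradients of a convex function $f$, the same argument gives the same bound for $f(\bar y)-f(u)$. The best worst-case error in high dimension, for a method that knows $G_0$ and $R$, is $G_0R/\sqrt{T+1}$ [8]. Hence the price of adaptivity for exact subgradients tends to one when $\log\log(R_1/R_0)=o(\sqrt T)$.

No range is needed for Algorithm 2. If $f$ has a minimizer on $\mathcal K$ of norm $R>0$, then Theorem 3.4 gives

$$\min_{t\le T}f(y_t)-\min_{\mathcal K}f\le\frac{2^{14}G_0R}{\sqrt T}\qquad\text{whenever }T\ge2^{27}\Lambda\big(2^{14}R/\sqrt T\big).$$

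**Example 4.3** (Accelerated rates). Let $f:\mathcal X\to\mathbb R$ be convex, with a minimizer $u$ of norm $R>0$. Suppose that, for some $\nu\in[0,1]$ and $L>0$,

$$f(x')\le f(x)+\langle v,x'-x\rangle+L\|x'-x\|^{1+\nu}\qquad\text{for all }x,x'\text{ and }v\in\partial f(x).\tag{4.2}$$

The optimal error after $n$ evaluations has order $LR^{1+\nu}n^{-(1+3\nu)/2}$ [18]. The universal method of Nesterov [19] attains it given the target accuracy, and the bundle-level method of Lan [14] attains it given a bounded feasible set. Lemma 3.1 allows us to dispense with both. We use the standard coupling of two sequences from accelerated methods.

---

**Algorithm 4** (Parameter-Free Accelerated Algorithm)

**STEP 0:** Put $y=0$ and $k=22$.

**STEP 1:** Start an epoch. Put $T=2^k$, $\tau=2^{10}/T$, $\delta=1/6$ and $\omega=1/(36\sqrt T)$. Let $j$ index all pairs $(\varepsilon_j,\gamma_j)$ of numbers $2^i$ with $i\in\mathbb Z$ and $|i|\le2^{\sqrt T/600}$. Put $z_j=0$ and $s_j=0$. Perform STEPS 2–4 $T$ times, then put $k:=k+1$ and repeat STEP 1.

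**STEP 2:** Let $p_j$ be proportional to $e^{-\omega s_j}$, and let $\bar\varepsilon$ be a median of the $\varepsilon_j$ under $p$. Let $z$ be the point (3.1) for the distribution $p$ conditioned on $\varepsilon_j\ge\bar\varepsilon$.

**STEP 3:** Put $x=(1-\tau)y+\tau z$ and take $v\in\partial f(x)$. If $v=0$, stop with the minimizer $x$. Otherwise compute

$$D=\bar\varepsilon+\frac{f(x)-f(y)}{\tau},\qquad x'=x-\frac{2\tau[D]_+}{\|v\|^2}\,v.$$

**STEP 4:** If $f(x')\le f(y)-\tau\bar\varepsilon$, put $y:=x'$ and add $1$ to $s_j$ for all $j$ with $\varepsilon_j\le\bar\varepsilon$. Otherwise apply (3.2), with query $z$ and reply $v/\|v\|$, to all $j$ with $\varepsilon_j\ge\bar\varepsilon$.

---

**Theorem 4.4.** *Under the assumptions of Example 4.3, there is an absolute constant $C$ such that, after $n$ iterations of Algorithm 4,*

$$f(y)-f(u)\le\frac{C\,LR^{1+\nu}}{n^{(1+3\nu)/2}}\qquad\text{whenever }n\ge C\log_2^4\big(2+|\log_2L|+|\log_2R|\big).$$

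*Each iteration uses one subgradient and at most two new values of $f$.*

*Proof.* Consider one epoch. In either case of STEP 4, the updated indices have total probability at least $1/2$. By Lemma 3.1, or by $e^{-\omega}\le1-\omega/2$, the sum $\sum_je^{-\omega s_j}$ is multiplied by at most $1-\omega/4$.

The number $M$ of indices is at most $9\cdot4^{\sqrt T/600}$. Since $T\ge2^{22}$, we have $288\ln M\le\sqrt T$. Hence, at the end of the epoch,

$$s_j\ge T/4-36\sqrt T\ln M\ge T/8\qquad\text{for every }j.\tag{4.3}$$

Let $\Delta$ be the value of $f(y)-f(u)$ at the start of the epoch. This value never increases, and (4.2) at $u$ gives $\Delta\le LR^{1+\nu}$. Choose powers of two with

$$\frac{8R}{\sqrt T}\le\gamma<\frac{16R}{\sqrt T},\qquad\varepsilon_0\le\varepsilon<2\varepsilon_0,\qquad\varepsilon_0=\max\Big\{4L\tau^\nu\gamma^{1+\nu},\ \frac\Delta{64}\Big\}.$$

The pair $(\varepsilon,\gamma)$ is one of the indices $j$ for all $k\ge k_0$, where $k_0\ge22$ can be chosen with $2^{k_0}\le C'\log_2^2(2+|\log_2L|+|\log_2R|)$ and $C'$ absolute. Let $k\ge k_0$, and suppose that $f(y)-f(u)\ge2\varepsilon$ throughout the epoch.

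Whenever the first case of STEP 4 increases $s_j$, the value $f(y)$ falls by at least $\tau\varepsilon$. This case contributes at most $\Delta/(\tau\varepsilon)\le T/16$ to $s_j$.

Now suppose that the second case updates $j$, so that $\bar\varepsilon\le\varepsilon$. Then $D>0$, since otherwise $x'=x$ would pass the test. Put $\sigma=\|x'-x\|=2\tau D/\|v\|$. The failed test and (4.2) give

$$f(x)-\tau D<f(x')\le f(x)-2\tau D+L\sigma^{1+\nu},$$

and hence $\|v\|<2L\sigma^\nu$. If $\sigma\ge2\tau\gamma$, then $D\ge\gamma\|v\|$. Otherwise $\gamma\|v\|\le4L\tau^\nu\gamma^{1+\nu}\le\varepsilon$.

Since $z-x=\frac{1-\tau}{\tau}(x-y)$, convexity gives

$$\langle v,z-u\rangle\ge f(y)-f(u)+\frac{f(x)-f(y)}{\tau}\ge\varepsilon+D\ge\gamma\|v\|.$$

By Lemma 2.3, the second case contributes at most $R^2/\gamma^2\le T/64$ to $s_j$. Altogether $s_j\le5T/64$, which contradicts (4.3).

Therefore the error $\Delta_k$ at the end of epoch $k\ge k_0$ is less than $2\varepsilon$, and so

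$$\Delta_k\le\max\big\{\Delta/16,\ 2^{22}LR^{1+\nu}2^{-k(1+3\nu)/2}\big\}.$$

As $2^{(1+3\nu)/2}\le4$, induction gives

$$\Delta_k\le LR^{1+\nu}\max\big\{16^{-(k-k_0)},\ 2^{22}\,2^{-k(1+3\nu)/2}\big\}.$$

For $k\ge2k_0$, the first entry is at most $4^{-k}$, so the second entry is the larger. After $n$ iterations, the last completed epoch has $2^k\ge n/4$. The result follows. ∎

The number of indices in Algorithm 4 is exponential in $\sqrt T$. If crude bounds for $L$ and $R$ are available, the proof permits discarding all pairs outside the corresponding ranges of $\varepsilon$ and $\gamma$.

## 5. CONCLUSION

For deterministic methods with exact separating replies, not knowing the margin or the distance to a solution costs an absolute factor and an additive double logarithm. The additive term cannot be avoided. Given a very crude range for the distance, the factor tends to one. These results remove the demicontractive constant from strongly convergent methods for common solutions, with a residual bound of optimal worst-case order. They also remove the logarithmic factors from parameter-free convex minimization with exact evaluations, under the stated conditions on the number of iterations.

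Two questions remain open. We do not know whether one algorithm can achieve $(1+\delta)\|u\|^2/\gamma^2+C_\delta\Lambda(\gamma)$ queries in all regimes. Nor do we know whether the bound of Theorem 3.4 can be attained while storing only a fixed number of vectors.
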